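# Partial Realizability in Reinforcement Learning with Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which policies must have linear action values for reinforcement learning to be tractable when actions can be searched only by linear optimization. Greedy policies are not enough: learning can require exponentially many optimizer calls, and is NP-hard. Greedy policies that may abstain are enough. Under that assumption we give a polynomial-time algorithm with sublinear regret that needs no simulator and allows stochastic transitions, hidden state, adversarial start states and a single payoff per episode.

## 1 Introduction

We study episodic reinforcement learning when the actions cannot be listed. Each action has a feature vector, and an optimizer finds the action that maximizes any given linear function of the features. Such an optimizer exists when an action is a matching, a route, or an assignment to variables that interact along a graph of small treewidth.

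A standard assumption is that *every* policy has linear action values. This is too strong for systems with many parts. A policy may let one part react to all the others in an arbitrary way, and its values then have no succinct description even if the parts evolve independently. Policy iteration suggests a weaker assumption, since it only evaluates policies that are greedy for some linear function. Does linearity for those policies suffice for efficient learning? If not, what does?

We answer both questions. Linearity for greedy policies does not suffice, even with deterministic transitions (Theorems 5 and 6). It does suffice for *gated* policies, which at each observation either act greedily or abstain in favor of a fixed random baseline (Theorem 4). For the positive result only differences between action values need be linear. The values of states may be arbitrary, and the observations need not be Markov.

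Our starting point is the graphical bandit algorithm of Amin, Kearns and Syed (2011). They face a learner that cannot hold a context fixed, and respond by running an optimizer against a "Knows What It Knows" (KWIK) estimator. If the estimator answers every query, the resulting action is nearly optimal. If it abstains, the offending query is played, and a dimension argument limits how often this happens. We use the same scheme, with gates playing the role of abstention.

The new difficulty is that the estimator may abstain at a state that the learner does not know how to reach. Rewarding visits to such states fails, because that reward need not have linear values. We instead fit a calibrated predictor of earlier actions from later observations, and show that its predictions supply exploration rewards that do have linear values.

Our results concern the boundary between polynomial and exponential cost. The polynomials are large, and the regret grows as $T^{31/32}$.

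## 2 Related Work

KWIK learning is due to Li et al. (2008), and the explore-or-exploit style of argument to Kearns and Singh (2002). For contextual bandits, Zhu et al. (2022) obtain $\sqrt T$ regret from an optimizer by means of barycentric spanners.

When all policies have linear action values, efficient algorithms are known given a simulator (Lattimore et al., 2020; Yin et al., 2022), including for combinatorial actions (Tkachuk et al., 2023). Without a simulator, Weisz et al. (2023) obtain polynomial sample complexity and leave efficient computation open. Mhammedi (2024) uses a cost-sensitive classification oracle, which is NP-hard to implement in general. Ke et al. (2026) obtain polynomial time and $\sqrt T$ regret for deterministic transitions and listed actions. These works have much better rates than ours, but none applies under our assumption.

Linear Bellman completeness is a second tractable condition (Golowich and Moitra, 2024a, for few actions; arXiv:2612.08768 in general). It too implies that greedy policies have linear values, up to tie-breaking (Golowich and Moitra, 2024b). Our lower bound shows that this common consequence of the two conditions is not itself tractable.

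Hardness is known when only optimal values are linear (Weisz et al., 2021; Kane et al., 2022), and we borrow the devices of geometrically shrinking rewards and a hidden satisfying assignment. Karimi and Tan (2025) introduce partial realizability and prove hardness for separately parameterized policy classes. In our instances the policies use the value features, so the class contains an optimal policy and is closed under policy improvement.

Several of our tools come from Weisz et al. (2023): skipping states by means of a fixed policy, the argument of Lemma 1, tests that are quadratic in the features, and splitting the parameter set into wide and thin directions. Regression on centered actions follows Robins (2004) and Krishnamurthy et al. (2018). Our predictor is trained by the multicalibration procedure of Hébert-Johnson et al. (2018). Mhammedi et al. (2023) predict actions from later observations in block MDPs.

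## 3 Preliminaries

There are finite, disjoint layers of states $S_1,\dots,S_H$. Each state determines an *observation*, and a function of the state is *observable* if it depends only on the observation. Each state $s$ has a finite action set and features $\phi(s,a)\in\mathbb R^d$, both observable, with $\|\phi(s,a)-\phi(s,a')\|\le1$. A state and action determine the joint law of a reward and a state in the next layer. Rewards are nonnegative and sum to at most 1 along every path. We write $D=d+1$.

The learner has a deterministic *optimizer*. Given the observation of any state $s$ it has visited and any $w\in\mathbb R^d$, the optimizer returns an action $a_w(s)$ maximizing $\phi(s,a)\cdot w$, together with its features. Running time counts optimizer calls and real arithmetic operations.

### 3.1 Learning Protocol

In each episode $t=1,\dots,T$:

1. Nature chooses $s_1^t\in S_1$, possibly as a function of earlier episodes.
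2. For $h=1,\dots,H$, the learner sees the observation of $s_h^t$ and chooses an action $a_h^t$.
3. The learner is told the total reward $R^t$.

Let $V^*$ be the optimal value for a controller that sees the full state. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(V^*(s_1^t)-R^t\big).$$

### 3.2 Assumption on Action Values

With $\mathrm{poly}(d)$ optimizer calls one can deterministically find actions $b_1,\dots,b_m$, $m\le D$, such that every $(1,\phi(s,a))$ is a linear combination of the $(1,\phi(s,b_i))$ with coefficients in $[-2,2]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008), computed within the span of these vectors. The *baseline* $\pi_0$ plays a uniformly random $b_i$. Define
$$u(s,a)=\phi(s,a)-\frac1m\sum_i\phi(s,b_i),\qquad U(s)=\frac1m\sum_iu(s,b_i)u(s,b_i)^\top,$$
and let $M(s,\theta)=\max_au(s,a)\cdot\theta$. Then $\|u\|\le1$ and $M\ge0$, and $u$ has mean zero under $\pi_0$. The spanner coefficients sum to one, so they also express $u(s,a)$ in terms of the $u(s,b_i)$. By Cauchy–Schwarz,
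$$u(s,a)u(s,a)^\top\preceq4D^2U(s),\qquad u(s,b_i)u(s,b_i)^\top\preceq D\,U(s).\tag{1}$$

A *gated policy* has, for each layer $h$, a vector $w_h$ and an observable *gate* $\chi_h:S_h\to[0,1]$. It plays $a_{w_h}(s)$ with probability $\chi_h(s)$ and follows $\pi_0$ otherwise. It is *greedy* if all its gates equal 1.

**Assumption 1** (Gated Realizability). *There is a known $B\ge1$ such that, for every gated policy $\pi$ and layer $h$, some $\theta_h^\pi$ of norm at most $B$ satisfies*
$$Q^\pi(s,a)-Q^\pi(s,a')=(\phi(s,a)-\phi(s,a'))\cdot\theta_h^\pi\quad\text{for all }s\in S_h\text{ and }a,a'.$$

Call $G^\pi(s,a)=Q^\pi(s,a)-Q^\pi(s,\pi_0)$ the *gain*, where a policy in place of an action denotes an average. The assumption says that $G^\pi(s,a)=u(s,a)\cdot\theta_h^\pi$. By backward induction some greedy policy $\pi^*$ is optimal. We write $\theta_h^*$ for its gain vectors.

We also use values and gains when the payoff of an episode is $f(s_h)$ instead of $R$. For either kind of payoff, the performance difference identity (Kakade and Langford, 2002) reads
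$$V^\pi(s_1)-V^{\pi'}(s_1)=\sum_h\mathbb E^\pi\big[G^{\pi'}(s_h,a_h)-G^{\pi'}(s_h,\pi')\big].\tag{2}$$

Let $\Theta_h$ be the closed convex hull of the vectors $\pm\theta_h^\pi$ over gated $\pi$. This unknown set identifies artificial payoffs that inherit linearity.

**Lemma 1.** *Let $\theta\in\kappa\Theta_h$ with $\kappa>0$, and let $f$ be observable with $|f(s)|\le M(s,\theta)$ on $S_h$. For the payoff $f(s_h)$, the gain of every gated policy $\pi$ at every layer $j<h$ is $u(s,a)\cdot\beta$ for some $\beta\in2\kappa\Theta_j$.*

*Proof.* By scaling, take $\kappa=1$. Write $f(s)=\chi(s)\,u(s,a_\theta(s))\cdot\theta$ with $\chi$ observable and $|\chi|\le1$. Keeping $\chi$ and $a_\theta$ fixed, let $f_{\theta'}(s)=\chi(s)\,u(s,a_\theta(s))\cdot\theta'$. The set of $\theta'$ for which $f_{\theta'}$ satisfies the conclusion is closed, convex and symmetric. It therefore suffices to treat $\theta'=\theta_h^{\pi'}$ with $\pi'$ gated.

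Let $\pi^\pm$ follow $\pi$ before layer $h$ and $\pi'$ after it. At layer $h$ let it use the vector $\theta$ and the gate $\max\{\pm\chi,0\}$. For the true rewards, $V^{\pi^+}-V^{\pi^-}=f_{\theta'}$ on $S_h$. Hence on $S_j$,
$$Q^{\pi^+}(s,a)-Q^{\pi^-}(s,a)=\mathbb E^\pi[f_{\theta'}(s_h)\mid s,a],$$
and $\beta=\theta_j^{\pi^+}-\theta_j^{\pi^-}$ works. □

### 3.3 Graphical Examples

The graphical bandits of Amin et al. (2011) are the case $H=1$, with scaled indicator features for the potentials. The optimizer is dynamic programming on the action subgraph. The same optimizer serves for any $H$ when the gains decompose over such a graph.

For a different example, take a network of $k$ machines, where machine $v$ has a local state $x_v\in[m]$ and a control $a_v\in[m]$. The expected reward in a round is $\sum_vr_v(x_v,a_v)$. The next local state of $v$ has marginal law $\sum_{v'}p_{vv'}(\cdot\mid x_{v'},a_{v'})$, and the joint law is otherwise arbitrary. All these functions are unknown and may vary by round.

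Set the controls one at a time, observing only $x_v$ when setting $a_v$. Under any policy that uses only these observations, backward induction shows that the action value of a round has the form $\sum_vq_v(x_v,a_v)$. So Assumption 1 holds with $d=m^2$ and $B=O(m)$.

Linearity for all Markov policies fails in this family. Take two rounds and binary variables. Let machine 1 earn the product of its two controls while the others keep their states. If its second control is a function $g(x_2,\dots,x_k)$, then the effect of its first control is $g(x_2,\dots,x_k)$. Representing all these effects requires dimension at least $2^{k-1}$.

## 4 Algorithm Overview

Section 5 divides states into *known* and *unknown* ones and describes `Plan`. This subroutine competes with every policy that abstains at unknown states, provided the payoff has linear gains. Section 6 describes `Decode`, which proposes exploration payoffs. Section 7 shows that, from any start state, either `Plan` is nearly optimal or a proposed payoff is likely to produce new data.

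For an accuracy $\epsilon\in[1/T,1]$, let $L=C_0\log(2DHBT)$ and set
$$p=\Big(\frac{\epsilon}{6DH}\Big)^2,\qquad\tau=\frac{p}{96H^2D^3L},\qquad\omega=\Big(\frac{p\tau^2}{CD^4HB^2L}\Big)^2,$$
$$\rho=\frac{\tau\omega}2,\qquad\lambda=\frac{\omega^2}{4DB^2},\qquad n=\frac{32D^3L}{\omega^2},\qquad N=\frac{8D^3L}{\rho^2}.$$
Here $C$ is a large absolute constant. The absolute constant $C_0$ is then chosen so that
$$\log\big(10DHT/(\lambda\tau)\big)\le L,\tag{3}$$
which is possible because $1/\lambda$ and $1/\tau$ are polynomially bounded in $D,H,B,T,L$. Constants hidden by $O(\cdot)$ below use only (3), and do not depend on $C$ or $C_0$.

To *round* a vector is to round its coordinates to multiples of $\tau/d$. This moves it by at most $\tau/2$.

## 5 Planning Subroutine

### 5.1 Known States

For each layer we keep a set $\mathcal D_h$ of stored episodes. Write $u_h^i=u(s_h^i,a_h^i)$ and
$$\Lambda_h=\lambda I+\sum_{i\in\mathcal D_h}U(s_h^i),\qquad\mathrm{wid}(s)=2D\sqrt{\mathrm{tr}(\Lambda_h^{-1}U(s))}\quad(s\in S_h).$$
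By (1), $\|\Lambda_h^{-1/2}u(s,a)\|\le\mathrm{wid}(s)$ for all $a$. Widths never increase as data are added.

A *probe from layer $j$* is an episode that follows $\pi_0$ at layers $j,\dots,H$, with $j$ fixed before the learner's first action. Afterwards the episode is added to $\mathcal D_h$ for each $h\ge j$ with $\mathrm{wid}(s_h)>\rho$. Nothing else is ever stored.

Form $\tilde\Lambda_h$ by rounding the entries of $\Lambda_h$ to multiples of $\lambda/(2d)$ and subtracting $(\lambda/4)I$. Then $\Lambda_h/2\preceq\tilde\Lambda_h\preceq\Lambda_h$. A state is *known* if its width, computed with $\tilde\Lambda_h$, is at most $\omega$. Thus known states have $\mathrm{wid}(s)\le\omega$, and unknown states have $\mathrm{wid}(s)>\omega/2$. By (3), each layer has at most $e^{D^2L}$ possible known sets.

**Lemma 2.** *At all times $|\mathcal D_h|\le N$. For $j<h$, at most $n$ episodes of $\mathcal D_j$ have a currently unknown state at layer $h$.*

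*Proof.* Storing a state of width greater than $z\le1$ multiplies $\det\Lambda_h$ by at least $1+z^2/(4D^2)\ge e^{z^2/(8D^2)}$. Since $\det\Lambda_h\le\lambda^de^{DL}$, this happens at most $8D^3L/z^2$ times. Taking $z=\rho$ gives the first claim.

An episode counted in the second claim was a probe from a layer at most $j$. Its state at layer $h$ had width greater than $\omega/2\ge\rho$ when visited, so it was also stored in $\mathcal D_h$. Take $z=\omega/2$. □

For a fixed function $Y$ of an episode, define
$$\xi_h(Y)=\sum_{i\in\mathcal D_h}\big(u_h^iY^i-\mathbb E_i[u_h^iY^i]\big),$$
where $\mathbb E_i$ conditions on everything, hidden or not, up to the arrival at $s_h^i$. The next lemma uses the mixture argument of Abbasi-Yadkori et al. (2011).

**Lemma 3.** *Let $\mathcal Y$ be a fixed finite class of functions bounded by $b$ in absolute value. With probability at least $1-1/(2T)$, at all times, for all $h$ and $Y\in\mathcal Y$,*
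$$\|\Lambda_h^{-1/2}\xi_h(Y)\|^2\le Db^2\big(DL+2\log(2HT|\mathcal Y|)\big).$$

*Proof.* Whether an episode enters $\mathcal D_h$ is determined on arrival at layer $h$. If it does, its action there is a spanner action, so $(x\cdot u_h^iY^i)^2\le Db^2x^\top U(s_h^i)x$ by (1). Hoeffding's lemma shows that
$$\exp\big(x\cdot\xi_h(Y)-\tfrac12Db^2x^\top(\Lambda_h-\lambda I)x\big)$$
is a supermartingale for each $x$. Averaging over $x\sim\mathcal N(0,(Db^2\lambda)^{-1}I)$ gives the supermartingale
$$(\lambda^d/\det\Lambda_h)^{1/2}\exp\big(\|\Lambda_h^{-1/2}\xi_h(Y)\|^2/(2Db^2)\big).$$
Apply Ville's inequality and a union bound. □

We will apply this lemma to two classes $\mathcal Y_1$ and $\mathcal Y_2$. We call the current data *accurate* if they satisfy both bounds.

### 5.2 Dynamic Programming with Abstention

Define the *credit* of a state $s\in S_h$ under a vector $\theta$ by
$$c_{h,\theta}(s)=\mathbf 1[s\text{ known}]\,\min\{1,(M(s,\theta)-\tau)_+\}.$$
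The input to `Plan` is a payoff $P$. It is either $R$, in which case we set $J=H$, or $c_{j,v}(s_j)$, in which case we set $J=j-1$. Here $v$ is the rounding of a vector of norm at most $1/\lambda$.

For $h=J,\dots,1$, `Plan` computes
$$\hat\theta_h=\mathrm{round}\Big(\Lambda_h^{-1}\sum_{i\in\mathcal D_h}u_h^iY_h^i\Big),\qquad Y_h=P+\sum_{k=h+1}^Jc_k(s_k),$$
where $c_k=c_{k,\hat\theta_k}$. It returns the policy $\hat\pi$ that plays $a_{\hat\theta_h}(s)$ if $h\le J$ and $c_h(s)>0$, and follows $\pi_0$ otherwise.

All vectors being rounded have norm at most $TH/\lambda$. Let $\mathcal Y_1$ contain every possible target $Y_h$, over all such rounded vectors and all known sets. By (3), $\log|\mathcal Y_1|=O(HD^2L)$, and the targets are bounded by $H$. For accurate data and large $C$, therefore,
$$\omega\big(\|\Lambda_h^{-1/2}\xi_h(Y_h)\|+1\big)=O(\omega D^2H^2L)\le\tau/2.\tag{4}$$

Call a policy *cautious* if it follows $\pi_0$ at unknown states. Errors do not compound across layers, because each credit is exactly the mean gain of some gated policy.

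**Theorem 1.** *Suppose the data are accurate, and that for the payoff $P$ every gated policy has linear gains with vectors of norm at most $\lambda^{-1/2}$. Then for every start state and every cautious policy $\pi$,*
$$\mathbb E^{\hat\pi}[P]\ge\mathbb E^\pi[P]-2J\tau.$$

*Proof.* We construct, backwards, a gated policy $\pi'$ that follows $\pi_0$ after layer $J$ and has $G^{\pi'}(s,\pi')=c_h(s)$ at each layer $h\le J$.

Suppose this has been done after layer $h$. Then $V^{\pi'}(s)=Q^{\pi'}(s,\pi_0)+c_k(s)$ at layers $h<k\le J$. Unrolling, the conditional mean of $Y_h$ under the baseline continuation is $Q^{\pi'}(s_h,a_h)$ plus any payoff earned before layer $h$. Let $\theta'$ be the gain vector of $\pi'$ at layer $h$, which can be chosen using only the later layers. Since $u$ has mean zero under $\pi_0$,
$$\mathbb E_i[u_h^iY_h^i]=U(s_h^i)\theta'.$$
Here $Y_h$ is treated as a fixed member of $\mathcal Y_1$, as Lemma 3 permits. The unrounded estimate thus equals $\theta'+\Lambda_h^{-1}(\xi_h(Y_h)-\lambda\theta')$. By (4),
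$$|u(s,a)\cdot(\hat\theta_h-\theta')|\le\tau\quad\text{for all known }s\text{ and all }a.\tag{5}$$

If $c_h(s)>0$, then (5) shows that $a_{\hat\theta_h}(s)$ has gain at least $c_h(s)$. Give $\pi'$ the vector $\hat\theta_h$ and the observable gate
$$\chi_h(s)=\frac{c_h(s)}{u(s,a_{\hat\theta_h}(s))\cdot\theta'},$$
taken to be zero when $c_h(s)=0$. This completes the construction.

Now apply (2) against $\pi'$. Under $\hat\pi$ the mean gain at each state is at least $c_h(s)$, so $V^{\hat\pi}\ge V^{\pi'}$. Under a cautious policy, both the mean gain and the credit vanish at unknown states. At known states every gain is at most $c_h(s)+2\tau$, by (5) and because gains are at most 1. Hence $V^\pi\le V^{\pi'}+2J\tau$. □

## 6 Exploration Subroutine

### 6.1 Problem Statement

The cost of caution at layer $h$ is governed by
$$F_h(s)=\tfrac12\,\mathbf 1[s\text{ unknown}]\;\theta_h^{*\top}U(s)\theta_h^*.$$
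A mean-zero variable $X\in[-1,1]$ has $\mathbb EX^2\le2\mathbb EX_+$. Hence $0\le F_h(s)\le M(s,\theta_h^*)\le1$, and Lemma 1 applies. Let $\beta_{j,h}\in2\Theta_j$ be the gain vector of $\pi_0$ at layer $j<h$ for the payoff $F_h$.

We would like to steer in the direction $\beta_{j,h}$, but we cannot evaluate $F_h$. We will instead find a list of directions such that $\beta_{j,h}$ is approximately a positive combination of those that `Plan` can handle.

To describe such directions, let $K=\Lambda_j^{1/2}\Theta_j$. By John's theorem there is a centered ellipsoid $E$ in the span of $K$ with $E\subseteq K\subseteq\sqrt dE$. Let $W$ be spanned by its axes of half-length at least $1/\sqrt d$, and let $\Pi$ be the projection onto $W^\perp$. Then
$$\|\Pi x\|\le1\ \text{ for }x\in K,\qquad\{x\in W:\|x\|\le1\}\subseteq\sqrt d\,K.\tag{6}$$
A unit vector $e$ is *good* for layer $j$ if $\|\Pi e\|\le\tau/2$. The algorithm never needs to know which vectors are good.

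### 6.2 Calibrated Backward Prediction

Fix $j<h$. Let $I$ be the set of episodes in $\mathcal D_j$ whose state at layer $h$ is unknown, and let $\psi_i=\Lambda_j^{-1/2}u_j^i$. By Lemma 2 and (1),
$$|I|\le n,\qquad\sum_{i\in I}\|\psi_i\|^2\le D^2.$$

`Decode`$(j,h)$ builds an observable predictor $g:S_h\to\mathbb R^d$ of $\psi_i$, starting from $g=0$. Let $e(s)=g(s)/\|g(s)\|$, or zero if $g(s)=0$. A *test* is a function $z(s)=\nu(s)U(s)_{lm}$, where $\nu$ is the constant 1 or a coordinate of the current $e$. Note that $|z|\le1$. Put $\eta=\omega^{-1/2}$.

While some test $z$ and coordinate $k$ satisfy
$$\Big|\sum_{i\in I}\big(\psi_i-g(s_h^i)\big)_k\,z(s_h^i)\Big|>\eta,$$
`Decode` adds $\pm(\eta/n)z$ to coordinate $k$ of $g$, using the sign of the sum. It then returns $g_i=g(s_h^i)$ and $e_i=e(s_h^i)$ for $i\in I$, and $Z=\sum_{i\in I}\|g_i\|$.

Each update lowers $\sum_{i\in I}\|\psi_i-g_i\|^2$ by at least $2\eta^2/n-\eta^2/n$. So there are at most $D^2n/\eta^2=32D^5L/\omega$ updates. Also $\sum_i\|g_i\|^2\le4D^2$, whence
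$$Z\le2D\sqrt n\le12D^3L/\omega.\tag{7}$$

The function $g$ is determined by its sequence of updates, each of which has at most $2D^4$ possibilities. Let $\mathcal Y_2$ contain all functions $\nu(s_h)F_h(s_h)$, over all layers, update sequences and known sets. Then $\log|\mathcal Y_2|=O(D^5L^2/\omega)$, so accurate data satisfy
$$\|\Lambda_j^{-1/2}\xi_j(Y)\|=O(D^3L\eta)\quad\text{for }Y\in\mathcal Y_2.\tag{8}$$

**Theorem 2.** *If the data are accurate, there are weights $\alpha_i\in[0,\|g_i\|]$, zero unless $e_i$ is good, such that*
$$\Big\|\Lambda_j^{1/2}\beta_{j,h}-\sum_{i\in I}\alpha_ie_i\Big\|\le\frac p{2H\omega}.$$

*Proof.* Write $F_i=F_h(s_h^i)$. Let $\nu$ be 1 or a coordinate of the final $e$, and write $\nu_i=\nu(s_h^i)$. By Lemma 1, the baseline has a gain vector $\beta^\nu\in2\Theta_j$ for the payoff $\nu F_h$, with $\beta^1=\beta_{j,h}$. Since $F_i=0$ for $i\in\mathcal D_j\setminus I$,
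$$\sum_{i\in I}\nu_iF_i\psi_i=\Lambda_j^{1/2}\beta^\nu-\lambda\Lambda_j^{-1/2}\beta^\nu+\Lambda_j^{-1/2}\xi_j(\nu F_h).$$
The middle term has norm at most $2B\sqrt\lambda\le1$.

On $I$, the function $\nu F_h$ is a linear combination of tests whose coefficients have absolute sum at most $\|\theta_h^*\|_1^2\le dB^2$. By the stopping rule, replacing $\psi_i$ by $g_i$ changes the left side by at most $D^2B^2\eta$ in norm. Together with (8), this gives
$$\Big\|\sum_{i\in I}\nu_iF_ig_i-\Lambda_j^{1/2}\beta^\nu\Big\|\le\Delta,\qquad\text{where }1\le\Delta=O(D^3B^2L\eta).\tag{9}$$

Take $\nu$ to be the $k$th coordinate of $e$. By (6) and (9), the vector $\Pi\sum_i(e_i)_kF_ig_i$ has norm at most $\Delta+2$. Summing its $k$th coordinate over $k$ yields
$$\sum_{i\in I}F_i\|g_i\|\,\|\Pi e_i\|^2\le3D\Delta.$$
Every term is nonnegative. So the indices whose $e_i$ is not good have total weight $\sum F_i\|g_i\|\le12D\Delta/\tau^2$.

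Put $\alpha_i=F_i\|g_i\|$ when $e_i$ is good. By (9) with $\nu=1$, the norm in the theorem is at most
$$13D\Delta/\tau^2=O\big(D^4B^2L\,\omega^{-1/2}/\tau^2\big).$$
By the choice of $\omega$, this is at most $p/(2H\omega)$ for large $C$. □

The next lemma turns a good direction into new data.

**Lemma 4.** *Suppose the data are accurate and $e$ is good for layer $j$. Let $v$ be the rounding of $\Lambda_j^{-1/2}e/\omega$. Fix a start state and a cautious policy $\pi$, and put $\mu=\mathbb E^\pi[\Lambda_j^{-1/2}u(s_j,a_j)]$. A probe from layer $j$ that first follows* `Plan`$(c_{j,v})$ *is stored with probability at least $\mu\cdot e/\omega-2H\tau$.*

*Proof.* Let $\bar v=\Lambda_j^{-1/2}e/\omega$ and $\theta=\Lambda_j^{-1/2}(e-\Pi e)/\omega$. By (6), $\theta\in(\sqrt d/\omega)\Theta_j$. At known states $|u\cdot(v-\theta)|\le\tau/2+\|\Pi e\|\le\tau$, so $0\le c_{j,v}(s)\le M(s,\theta)$ everywhere. By Lemma 1 the gain vectors for this payoff have norm at most $2\sqrt dB/\omega\le\lambda^{-1/2}$. Also $\|\bar v\|\le1/\lambda$, so Theorem 1 applies.

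At known states $M(s,\bar v)\le1$, and hence $c_{j,v}(s)\ge M(s,\bar v)-2\tau$. At unknown states $u$ has mean zero under $\pi$. Thus $\mathbb E^\pi c_{j,v}(s_j)\ge\mu\cdot e/\omega-2\tau$. By Theorem 1, the probe has expected credit at least $\mu\cdot e/\omega-2H\tau$.

Finally, credits are at most 1. A positive credit implies $\mathrm{wid}(s)/\omega\ge M(s,\bar v)>\tau/2$, so that $\mathrm{wid}(s)>\rho$ and the probe is stored. □

## 7 Gated Learning Algorithm

Algorithm 1 combines the subroutines.

---
**Algorithm 1** `GatedRL`

In each episode, with probability $1-\epsilon$ follow `Plan`$(R)$. Otherwise *explore*:

1. Draw $(j,h)$ uniformly subject to $0\le j<h\le H$. If $j\ge1$, run `Decode`$(j,h)$.
2. If $j=0$ or $Z=0$, run a probe from layer 1.
3. Otherwise draw $i$ with probability $\|g_i\|/Z$, and round $\Lambda_j^{-1/2}e_i/\omega$ to obtain $v$. Run a probe from layer $j$ that first follows `Plan`$(c_{j,v})$.

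---

**Theorem 3.** *Suppose the data are accurate. For every start state, either* `Plan`$(R)$ *is $\epsilon$-optimal, or an exploring episode is stored with probability at least $2\tau/H$.*

*Proof.* Let $\bar\pi$ follow $\pi^*$ at known states and $\pi_0$ elsewhere. By (2), (1) and Jensen's inequality,
$$V^*(s_1)-V^{\bar\pi}(s_1)=\sum_h\mathbb E^{\bar\pi}\big[\mathbf 1[s_h\text{ unknown}]M(s_h,\theta_h^*)\big]\le3D\sum_h\sqrt{\mathbb E^{\bar\pi}F_h}.$$
If $\mathbb E^{\bar\pi}F_h\le p$ for every $h$, this is at most $\epsilon/2$. By Theorem 1, `Plan`$(R)$ loses at most a further $2H\tau\le\epsilon/2$.

Otherwise fix $h$ with $\mathbb E^{\bar\pi}F_h>p$. Put $\mu_j=\mathbb E^{\bar\pi}[\Lambda_j^{-1/2}u(s_j,a_j)]$. Since $\bar\pi$ is cautious, $\|\mu_j\|\le\omega$. Applying (2) to the payoff $F_h$ gives
$$p<\mathbb E^{\pi_0}F_h+\sum_{j=1}^{h-1}\mu_j\cdot\Lambda_j^{1/2}\beta_{j,h}.$$
One of these at most $H$ terms exceeds $p/H$. If it is the first, a probe from layer 1 meets an unknown state, and is stored, with probability at least $p/H\ge2H\tau$.

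If it is the term for $j$, Theorem 2 gives $\sum_i\alpha_i\,\mu_j\cdot e_i\ge p/(2H)$. In particular $Z>0$. Given the pair $(j,h)$, index $i$ is drawn with probability at least $\alpha_i/Z$. By Lemma 4 and (7), the episode is stored with probability at least
$$\sum_i\frac{\alpha_i}Z\Big(\frac{\mu_j\cdot e_i}\omega-2H\tau\Big)\ge\frac p{24HD^3L}-2H\tau=2H\tau.$$
In either case the required pair is drawn with probability at least $1/H^2$. □

**Theorem 4.** *Under Assumption 1,* `GatedRL` *satisfies*
$$\mathrm{Reg}(T)\le2\epsilon T+1+\frac{H^2N}{2\epsilon\tau}=2\epsilon T+\mathrm{poly}(d,H,B,\log T)\,\epsilon^{-31}.$$
*Each episode takes $\mathrm{poly}(d,H,B,1/\epsilon,\log T)$ time.*

*Proof.* By Lemma 3 the data are always accurate, except with probability $1/T$. That event contributes at most 1 to the regret. Exploring episodes contribute at most $\epsilon T$.

Call an episode *bad* if its initial data are accurate but `Plan`$(R)$ is not $\epsilon$-optimal from its start state. This is determined before the learner's coins are tossed, so by Theorem 3 a bad episode is stored with conditional probability at least $2\epsilon\tau/H$. At most $HN$ episodes are ever stored. The expected number of bad episodes is therefore at most $H^2N/(2\epsilon\tau)$. The remaining episodes contribute at most $\epsilon T$.

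As functions of $\epsilon$, the parameters $\tau,\omega,N$ scale as $\epsilon^2,\epsilon^{12},\epsilon^{-28}$, which gives the exponent. Each episode calls each subroutine at most once, on at most $HN$ stored episodes, and `Decode` makes polynomially many updates. □

**Corollary 1.** *With $\epsilon=T^{-1/32}$, the regret is at most $\mathrm{poly}(d,H,B,\log T)\,T^{31/32}$.*

### 7.1 Random Start States

Suppose the start states are independent draws from one distribution. Output the policy `Plan`$(R)$ of a uniformly random episode. Each such policy is fixed before that episode's start state is drawn. The preceding proof therefore bounds the expected suboptimality of the output by
$$\epsilon+\frac1T\Big(1+\frac{H^2N}{2\epsilon\tau}\Big),$$
which is at most $2\epsilon$ for some $T=\mathrm{poly}(d,H,B,1/\epsilon)$. The exactly realizable setting of Weisz et al. (2023) is the special case in which the state is observed and every policy has linear action values.

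## 8 Hardness Without Gates

We now show that Assumption 1 cannot be restricted to greedy policies. The construction hides a valuable action where the optimizer reveals it only to queries correlated with a secret vector.

Fix $d\ge3$, $H\ge2$ and $\sigma\in\{\pm1\}^d$. The *height* of $x\in\mathbb R^d$ is $y(x)=\sigma\cdot x/d$. Let $\mathcal V$ consist of the $2d$ signed coordinate vectors of length $d$, each of which has height $\pm1$. For $v\in\mathcal V$ define
$$k_v=\frac{v-y(v)\sigma}{6-y(v)}.$$
This vector has height zero and satisfies
$$6\sigma-v=(6-y(v))(\sigma-k_v).\tag{10}$$

Actions are vectors in $\mathbb R^d$. The state is the sequence of past actions and is fully observed. Let $y$ be the height of the last action, or zero at the start, and put $z=4+2y$. The available actions are
$$\text{low: }\ v+(z-6)_+k_{v'},\qquad\text{high: }\ z\sigma+(6-z)_+k_v,\qquad v,v'\in\mathcal V.$$
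Low actions have height $\pm1$ and high actions have height $z$. So at layer $h$ we have $2\le z\le4(2^h-1)$, and all actions have norm at most $2^{h+2}d$. The features at layer $h$ are
$$\phi(s,a)=\Big(\frac a{2^{h+3}d},\ \frac12\Big)\in\mathbb R^{d+1}.$$
The only reward follows the last action, and is Bernoulli with mean $(y(a_H)+1)/2^{H+2}$. Always playing high gives $V^*=1-3/2^{H+2}\ge13/16$.

The constant feature does not affect the optimizer, so we regard queries as vectors $w\in\mathbb R^d$. Let $v(w)$ be the first maximizer of $v\cdot w$ in a fixed ordering of $\mathcal V$. Call $w$ *aligned* if $6\sigma\cdot w>v(w)\cdot w=d\|w\|_\infty$.

**Lemma 5.** *If $w$ is aligned, every maximizing action is high. Otherwise some low action with $v=v(w)$ is a maximizer. If the optimizer breaks ties in favor of such a low action, every greedy policy satisfies $Q^\pi(s,a)=\phi(s,a)\cdot\theta_h^\pi$ with $\|\theta_h^\pi\|\le2\sqrt d+2$.*

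*Proof.* By (10), $w$ is aligned exactly when $\sigma\cdot w>\max_vk_v\cdot w$. If $z\ge6$, the high action exceeds the best low action by
$$\big(6\sigma\cdot w-v(w)\cdot w\big)+(z-6)\big(\sigma\cdot w-\max_vk_v\cdot w\big).$$
Both brackets are positive if $w$ is aligned, and neither is otherwise. If $z<6$, the low actions are the vectors $v$. By (10), the high action indexed by $v$ lies strictly inside the segment from $v$ to $6\sigma$. The first two claims follow in both cases.

The optimizer's action thus has height $4+2y$ if $w$ is aligned. Otherwise it has height $y(v(w))$, whatever the state. If a greedy policy uses aligned vectors at all layers after $h$, then
$$Q^\pi(s,a)=\frac{2^{H-h}(y(a)+4)-3}{2^{H+2}}.$$
If not, $Q^\pi$ is constant on layer $h$. So $\theta_h^\pi$ is $(2\sigma,2b)$ or $(0,2b)$ for some $b\in[0,1]$. □

**Theorem 5.** *Let $T\le2^{H-2}$. Consider any learner that obtains its actions from the optimizer and makes at most $e^{d/72}/8$ calls. For some $\sigma$, its regret is at least $T/2$.*

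*Proof.* Draw $\sigma$ uniformly. In a *null run*, every query $w$ is answered by $v(w)$ and every reward is zero. The null run is independent of $\sigma$, so by Hoeffding's inequality each of its queries is aligned with probability at most $e^{-d/72}$.

Couple the true run to the null run. Until an aligned query occurs, all visited states have $z\le6$, the true answer is $v(w)$, and each episode is rewarded with probability at most $2^{-H-1}$. The runs therefore differ with probability at most $1/8+1/8$. The expected total reward is at most $T/4$, while $V^*>3/4$. □

The transitions are deterministic and the start state is fixed, so resets to visited states can be simulated by replay and do not remove the exponential cost. Nor does access to the optimizer's code.

**Theorem 6.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time learner has regret $\mathrm{poly}(d,H,B)\,T^{1-c}$, for a constant $c>0$, on all instances in which every greedy policy has linear action values. This holds even if the learner is given a polynomial-time program for the optimizer.*

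*Proof.* We use two published results. First, $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with constant probability (Valiant and Vazirani, 1986). Second, there are binary codes of polynomial length, with polynomial-time encoding, for which all messages whose codewords agree with a given word in more than $7/12$ of the positions can be listed in polynomial time (Guruswami and Sudan, 2000).

Given a uniquely satisfiable formula, let $\sigma$ encode its assignment and let $H$ be its length. We claim that $\sigma$ can be recovered from any aligned query or high action.

- For aligned $w$, put $w'=w/\|w\|_\infty$. Then $\sigma\cdot w'>d/6$, and $w'_i=\mathbb E\,\mathrm{sign}(w'_i-t)$ for $t$ uniform on $[-1,1]$. So one of at most $d+1$ threshold roundings of $w'$ agrees with $\sigma$ in more than $7/12$ of the positions.
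- The signs of a high action agree with $\sigma$ in all but at most one position.

In both cases, list decoding and checking the formula recover $\sigma$.

The optimizer program tries this on its query and on the past actions. If it finds $\sigma$, it enumerates the $O(d^2)$ actions and answers as in Lemma 5. Otherwise it returns $v(w)$, which is the correct answer.

Choose a polynomial $T$ for which the promised regret is at most $T/2$. Episodes without a high action have mean reward at most $2^{-H-1}$. So the learner plays a high action with probability at least $5/16-2^{-H-1}$. Simulate it with zero rewards until it first does so. This changes the law of the run by at most $T2^{-H-1}=o(1)$ in total variation, and we recover the assignment with constant probability. □

## 9 Conclusions and Future Work

With a linear optimizer over actions, linear values for greedy policies leave learning computationally hard, while linear gains for gated policies make it polynomial. Abstention has two uses in the positive result. It lets the planner treat a conservative estimate as the exact gain of another policy, and it makes the tests used for exploration linear.

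Three questions remain. We have not determined the best regret exponent under Assumption 1. We assume exact realizability, and have not studied how much misspecification can be tolerated. Finally, the hard instances depend on an implicitly described action set. We do not know whether greedy realizability suffices when the actions come with an explicit graphical description of bounded treewidth.
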